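\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Robust outperformance and power forward performance processes\\ in mean-reverting stochastic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
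\maketitle

\begin{abstract}
We determine the best exponential rate of the worst-case probability that a portfolio outgrows a target, in a stochastic factor market with convex portfolio constraints and uncertain drifts. The factor is nondegenerate and mean-reverting uniformly over the scenarios, and the interest rate is bounded below. No growth condition is placed on the market price of risk. For all targets but at most one, the rate is the Legendre transform of the ergodic constants $\lambda(\delta)$ of a family of Isaacs equations. For $0<\delta<1$ these are the equations of the power robust forward performance processes. One horizon-free portfolio attains the rate. It is built from funds that raise their exponent $\delta$ with their shortfall. The G\"artner--Ellis argument is not available: in a one-factor example with arbitrarily small uncertainty, $\lambda$ is neither convex nor differentiable, and for an interval of targets every stationary feedback portfolio is exponentially suboptimal. When the interest rate, the market price of risk and the uncertainty are bounded, we also find the robust growth rate of every positive continuous utility that has power exponents in $(0,1)$ at zero and at infinity.
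\end{abstract}

\section{Introduction}

We consider an investor who wants her wealth $X^\pi$ to grow at least at a rate $c$, and who does not know the drifts of the stocks or of the factors behind them. She faces the \emph{robust large deviations criterion}
\begin{equation}\label{problem}
\sup_{\pi}\inf_{u}\limsup_{T\uparrow\infty}\frac1T\ln\PP^u\big(X^\pi_T\ge e^{cT}\big),
\end{equation}
where the scenario $u$ is an adapted distortion of the drift. The criterion is due to Knispel \cite{Kn}. It appears in the form \eqref{problem} in Section 5 of Li, Li and Liang \cite{LLL}, as a possible application of robust forward performance processes. We solve it here for mean-reverting diffusion factor models.

Forward performance processes were introduced by Musiela and Zariphopoulou (see \cite{MZ}), and their robust version by K\"allblad, Ob{\l}\'oj and Zariphopoulou \cite{KOZ}. Following the ergodic BSDE method of \cite{LZ}, the paper \cite{LLL} constructs robust forward performance processes
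\[
\frac{x^\delta}{\delta}e^{y(V_t)-\lambda(\delta)t},\qquad 0<\delta<1,
\]
where $V$ is the factor. It identifies $\lambda(\delta)$ with the growth rate of robust expected power utility. The construction requires a bounded market price of risk and a speed of mean reversion that is large compared with $\delta/(1-\delta)$. Chebyshev's inequality suggests that \eqref{problem} is at most
\begin{equation}\label{duality}
-\sup_\delta\{\delta c-\lambda(\delta)\}.
\end{equation}
The problem is whether some portfolio reaches this bound against all scenarios.

Without model uncertainty, the criterion goes back to Stutzer \cite{St} and Pham \cite{Ph}. Pham obtained \eqref{duality} when $\lambda$ is differentiable and $c$ lies below the largest value of $\lambda'$; see also \cite{Ph2}. Puhalskii \cite{Pu} treated nonlinear multi-factor models with linearly growing coefficients, a stochastic benchmark and no portfolio constraints, and he did not need $\lambda$ to be steep. The companion problem of shortfall probabilities is studied in \cite{HNS,Na}. In these works $\lambda$ is convex, and one invests as a power investor with a fixed exponent determined by $c$. For the robust criterion, Knispel \cite{Kn} proposed a duality approach of the same G\"artner--Ellis type in a model with one stock and one factor. We know of no proof of the robust duality for a general factor model. There is a real obstacle. Under uncertainty $\lambda$ is an \emph{infimum} of convex functions, and the market can answer the portfolio of one exponent with the worst scenario of another.

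Our main result, Theorem \ref{thm:main}, is that the duality nevertheless holds. We assume that the factor is nondegenerate and satisfies a Lyapunov condition uniformly over the scenarios, that the coefficients are locally regular, and that the interest rate is bounded below (Assumption \ref{ass}). The dimensions are arbitrary, the portfolio constraint is any closed convex set containing the origin, and the market price of risk may grow arbitrarily fast. We assume nothing about $\lambda$, which may take the value $+\infty$. The duality holds for every target if the constraint set is unbounded, and for every target but at most one otherwise. A single portfolio, independent of the horizon and of the target, attains the optimal rate. We also find the upper value of the game. On the way we show that the ergodic BSDE has a Markovian solution whenever the robust growth rate is finite (Theorem \ref{thm:power}).

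The second contribution shows that the usual route to \eqref{duality} cannot work in general. For any positive amount of uncertainty we construct a one-factor model in which $\lambda$ has a concave kink. In that model, for an interval of targets, all portfolios of the form $\pi(V_t)$ miss the optimal rate by a fixed margin (Theorem \ref{thm:example}). This includes the optimal portfolio of every power forward investor.

Third, we extend the long-horizon analysis beyond power utility. Suppose in addition that the interest rate, the market price of risk and the uncertainty are bounded. Let $g$ be positive and continuous, with power exponents $a,b\in(0,1)$ at zero and at infinity. Then the robust expected value of $g(e^{-cT}X_T)$ grows at the rate given by the minimum of $\lambda(\delta)-\delta c$ over $[b,a]$ if $b\le a$, and by its maximum over $[a,b]$ if $a\le b$ (Theorem \ref{thm:utility}).

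The proofs use the whole family of power problems at once. At regular dates the investor measures how far she is behind the target, and she adopts an exponent that is proportional to this shortfall, up to a cap. Steering by a separating direction in this way is the idea of Blackwell's approachability theorem \cite{Bl}, which we apply to exponential moments. The form of the answers is predicted by the formulas of Hopf \cite{Ho} and Osher \cite{Os} for the first-order equation $w_t+\lambda(w_x)=0$, and by the averaging theory of Isaacs equations with periodic fast variables \cite{AB}. We do not rely on those results. Approximating ergodic equations by Dirichlet problems is also an established technique; see \cite{KS} for control problems and \cite{BS} for games.

Section 2 sets up the market and the game. Section 3 studies the power problems, and Section 4 proves the duality. Section 5 contains two examples, Section 6 treats general utilities, and Section 7 concludes.

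\section{The stochastic factor model with uncertainty and the outperformance game}

Let $W$ be a multi-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,\{\cF_t\},\PP)$ satisfying the usual conditions. The factor takes values in a connected open set $E\subseteq\R^d$. The bond earns the rate $r(V_t)$, and the factor and the stocks follow
\[
dV_t=\eta(V_t)dt+\kappa(V_t)dW_t,\quad V_0=v_0,\qquad
\frac{dS^i_t}{S^i_t}=r(V_t)dt+\sigma^i(V_t)\big(\theta(V_t)dt+dW_t\big),
\]
where $\sigma^i$ is the $i$-th row of $\sigma$. We write
\[
Lf=\tfrac12\mathrm{Tr}(\kappa\kappa^T\nabla^2f)+\eta^T\nabla f,\qquad Df=\kappa^T\nabla f.
\]
The proportions held in the stocks lie in a closed convex set $\Pi$ containing $0$. After rescaling by the volatility they lie in $\Pi(v)=\sigma(v)^T\Pi$. The drift distortions lie in $U(v)=\zeta(v)U$, where $U$ is a nonempty compact convex subset of a Euclidean space and $\zeta$ is matrix-valued. The following assumption is in force throughout.

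\begin{assumption}\label{ass}
(H1) The functions $\eta,r,\sigma,\theta,\zeta$ are locally Lipschitz and $\kappa$ is $C^1$. The matrices $\kappa\kappa^T$ and $\sigma\sigma^T$ are positive definite at each point, and $\underline r:=\inf r>-\infty$.

(H2) There is a nonnegative $\rho\in C^2(E)$ with compact sublevel sets such that, for every $k>0$,
\[
L\rho(v)+\max_{u\in U(v)\cup\{0\}}u^TD\rho(v)+k|D\rho(v)|^2\longrightarrow-\infty\quad\text{as }\rho(v)\to\infty.
\]
\end{assumption}

If $E=\R^d$ and $\kappa$ is bounded, then (H2) holds with $\rho=\sqrt{1+|v|^2}$ as soon as $v^T(\eta(v)+\kappa(v)u)/|v|\to-\infty$, uniformly in $u\in U(v)\cup\{0\}$. This covers the dissipative factor of \cite{LLL} with any positive dissipativity constant. It also covers the affine perturbations of \cite{Kn} when they preserve mean reversion uniformly. Note that $\theta$ does not enter (H2).

\begin{definition}
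The set $\tilde\Pi$ of portfolios consists of the progressively measurable $\pi$ with $\pi_t\in\Pi(V_t)$ and $\int_0^T|\pi_t|^2dt<\infty$ a.s.\ for all $T$. The set $\cU$ of scenarios consists of the progressively measurable $u$ with $u_t\in U(V_t)$.
\end{definition}

The wealth $X=X^\pi$ and the model $\PP^u$, which is used only on finite horizons, are given by
\[
\frac{dX_t}{X_t}=r(V_t)dt+\pi_t^T(\theta(V_t)dt+dW_t),\quad X_0=1,\qquad
\frac{d\PP^u}{d\PP}\Big|_{\cF_T}=\mathcal E\Big(\int_0^Tu_t^TdW_t\Big).
\]
We write $\EE^u$ for the expectation under $\PP^u$. Constants never depend on the horizon $T$ or on the controls $\pi,u$.

\begin{lemma}\label{lem:mom}
The factor does not explode, each $\PP^u$ is a probability measure, and $\sup_{u,t}\EE^u[e^{k\rho(V_t)}]<\infty$ for every $k>0$. Moreover, let $f\ge-C(1+\rho)$ be Borel and $p\in(0,1)$. Then there is $C_p$ such that, for every $\cF_T$-measurable $Z\ge0$,
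\begin{equation}\label{holder}
\EE^u[Z^p]\le C_p\big(\EE^u[Ze^{f(V_T)}]\big)^p.
\end{equation}
\end{lemma}

\begin{proof}
By (H2), $(L+u^TD)e^{k\rho}\le C_k-e^{k\rho}$ for $u\in U(v)\cup\{0\}$. Stop when $\rho(V)$ reaches $j$. The stopped density is a martingale, and under the corresponding measure the probability of stopping before $T$ is at most $(e^{\rho(v_0)}+C_1T)e^{-j}$. Letting $j\to\infty$ gives non-explosion (take $u=0$) and shows that the density has mean one. It\^o's formula for $e^te^{k\rho(V_t)}$ then gives $\EE^u[e^{k\rho(V_t)}]\le C_k+e^{k\rho(v_0)}$. Finally, \eqref{holder} is H\"older's inequality, because $\EE^u[e^{-pf(V_T)/(1-p)}]$ is bounded.
\end{proof}

\subsection{The lower and upper games}

For a nonnegative $\cF_T$-measurable payoff $Z$ depending on $\pi$, set
\[
\cV^-[Z]=\sup_{\pi\in\tilde\Pi}\inf_{u\in\cU}\EE^u[Z],\qquad
\cV^+[Z]=\inf_{u\in\cU}\sup_{\pi\in\tilde\Pi}\EE^u[Z].
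\]
The lower value $\cV^-$ is the value of the robust investment problem. We treat the two games together by means of strategies, as in \cite{LLL}. An \emph{investor's strategy} is a non-anticipative map $u\mapsto\pi$, which is required to be constant in the lower game. A \emph{market's strategy} is a non-anticipative map $\pi\mapsto u$, which is required to be constant in the upper game. In either game, what an investor's strategy guarantees against all $u$ is a lower bound for the value. Likewise, what a market's strategy guarantees against all $\pi$ is an upper bound.

For $\delta\in\R$ define
\begin{equation}\label{F}
F_\delta(v,z,\pi,u)=\delta\Big(r(v)+\pi^T(\theta(v)+u)-\tfrac12|\pi|^2\Big)+z^Tu+\tfrac12|\delta\pi+z|^2.
\end{equation}
This function is jointly convex in $(\delta,z)$, affine in $u$, and quadratic in $\pi$ with leading term $-\frac12\delta(1-\delta)|\pi|^2$. By It\^o's formula, for $f\in C^2(E)$,
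\begin{equation}\label{ito}
X_t^\delta\exp\Big(f(V_t)-\int_0^t\big[Lf(V_s)+F_\delta(V_s,Df(V_s),\pi_s,u_s)\big]ds\Big)
\end{equation}
is a positive local martingale, and hence a supermartingale, under $\PP^u$.

The relevant exponents form the set
\[
\cD=[0,1)\ \text{ if $\Pi$ is unbounded},\qquad \cD=[0,\infty)\ \text{ if $\Pi$ is bounded}.
\]
For $\delta\in\cD$ the two drivers are
\[
G^-_\delta(v,z)=\sup_{\pi\in\Pi(v)}\inf_{u\in U(v)}F_\delta(v,z,\pi,u),\qquad
G^+_\delta(v,z)=\inf_{u\in U(v)}\sup_{\pi\in\Pi(v)}F_\delta(v,z,\pi,u).
\]
For $(v,z)$ in a compact set, the supremum can be restricted to a bounded part of $\Pi$. Hence the drivers are locally Lipschitz. By the minimax theorem they coincide when $\delta<1$.

Given a sign and a continuous function $z(\cdot)$, measurable selection of optimizers yields Borel maps $\alpha(v,u)\in\Pi(v)$ and $\beta(v,\pi)\in U(v)$ with
\begin{equation}\label{select}
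F_\delta(v,z(v),\pi,\beta(v,\pi))\le G^\pm_\delta(v,z(v))\le F_\delta(v,z(v),\alpha(v,u),u)
\end{equation}
for all $\pi\in\Pi(v)$ and $u\in U(v)$. For the sign $-$ the map $\alpha$ does not depend on $u$, and for the sign $+$ the map $\beta$ does not depend on $\pi$. These maps therefore define strategies in the corresponding game.

\section{Power robust forward performance processes without growth conditions}

For $\delta\in\cD$ define
\begin{equation}\label{lambda}
\lambda^\pm(\delta)=\inf\big\{\ell\in\R:\ Ly+G^\pm_\delta(v,Dy)\le\ell\text{ on $E$ for some }y\in C^2(E)\big\},
\end{equation}
with $\inf\emptyset=+\infty$. Then $\lambda^-\le\lambda^+$. For $\delta<1$ the two are equal, and we write $\lambda(\delta)$.

\begin{theorem}\label{thm:power}
Let Assumption \ref{ass} hold and let $\delta\in\cD$.

(i) If $\lambda^\pm(\delta)<\infty$, then the ergodic Isaacs equation
\begin{equation}\label{erg}
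Ly+G^\pm_\delta(v,Dy)=\lambda^\pm(\delta)
\end{equation}
has a solution $y\in C^2(E)$, and $y+\ve\rho$ is bounded below for every $\ve>0$.

(ii) We have $\lambda^\pm(0)=0$ and $\lambda^\pm(\delta)\ge\delta\underline r$. The function $\lambda^\pm(\delta)/\delta$ is nondecreasing and left-continuous on $\cD\setminus\{0\}$.

(iii) If $\delta>0$, then
\[
\lambda^\pm(\delta)\le\liminf_{T\uparrow\infty}\frac1T\ln\cV^\pm[X_T^\delta]\le\limsup_{T\uparrow\infty}\frac1T\ln\cV^\pm[X_T^\delta]\le\lambda^\pm(\delta+).
\]

(iv) If $r,\theta,\zeta$ are bounded, then $\lambda$ is finite and continuous on $[0,1)$.
\end{theorem}

\begin{remark}\label{rem:forward}
Let $0<\delta<1$ and $\lambda(\delta)<\infty$. Then $(Y,Z)=(y(V),Dy(V))$ solves the ergodic BSDE
\[
dY_t=(-G^\pm_\delta(V_t,Z_t)+\lambda(\delta))dt+Z_t^TdW_t.
\]
With $z=Dy$ in \eqref{select}, let $\pi_\delta(v)$ be the map $\alpha$ of the lower game and $u_\delta(v)$ the map $\beta$ of the upper game. They form a saddle point of $F_\delta(v,Dy(v),\cdot,\cdot)$. The process $\delta^{-1}X_t^\delta e^{y(V_t)-\lambda(\delta)t}$ is a supermartingale for every portfolio under the scenario $u_\delta(V)$. It is a local submartingale for the portfolio $\pi_\delta(V)$ under every scenario. In this local sense we obtain a power robust forward performance process. By (iii) and (iv), $\lambda(\delta)$ is the constant of \cite{LLL} whenever the assumptions of that paper also hold.
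\end{remark}

\subsection{The games stopped at the boundary of a bounded domain}

We fix a sign and omit it from the notation of the truncated objects. Take smooth bounded domains $O_n$ with $\overline O_n\subset O_{n+1}$ and $\bigcup_nO_n=E$. By Lemma \ref{lem:mom} there is a compact set that contains $V_t$ with $\PP^u$-probability at least $\frac12$, for all $u$ and $t$. We choose $O_1$ to contain this set and $v_0$. Let $d_n$ be the distance to $\partial O_n$, and put
\[
\Pi_n(v)=\sigma(v)^T\{p\in\Pi:|p|\le n\}.
\]
For every $\delta\ge0$, let $G_{\delta,n}$ be the driver obtained with $\Pi_n(v)$ in place of $\Pi(v)$.

Under the substitution $\psi=e^y$, the equation
\begin{equation}\label{dirichlet}
Ly+G_{\delta,n}(v,Dy)=\lambda_n(\delta)\quad\text{in }O_n
\end{equation}
becomes
\[
L\psi+\sup_\pi\inf_u\big\{(\delta\pi+u)^TD\psi+F_\delta(v,0,\pi,u)\psi\big\}=\lambda_n(\delta)\psi,
\]
with the order of optimization reversed for the sign $+$. We use a theorem of Ishii and Yoshimura, in the form \cite[Theorem 2.2]{Ar}. On a smooth bounded domain, a uniformly elliptic Isaacs operator with bounded, uniformly Lipschitz coefficients has a real eigenvalue with a $C^{1,\alpha}$ eigenfunction that is positive inside and zero on the boundary. This defines $\lambda_n(\delta)$ and $\psi_{\delta,n}$. Our second-order part is linear, so Schauder theory gives $\psi_{\delta,n}\in C^2(\overline O_n)$. Hopf's lemma then gives
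\begin{equation}\label{hopf}
C^{-1}d_n\le\psi_{\delta,n}\le Cd_n,\qquad C=C(\delta,n).
\end{equation}
Thus the eigenfunctions of different exponents are comparable, so that a change of exponent will cost only a bounded factor. Let $\alpha_{\delta,n}$ and $\beta_{\delta,n}$ be selections on $O_n$ as in \eqref{select}, for the driver $G_{\delta,n}$ and $z=D\ln\psi_{\delta,n}$.

Given $c\in\R$ and $t_0\ge0$, set
\[
\xi_t=\ln X_t-ct,\qquad\tau_n=\inf\{t\ge t_0:V_t\notin O_n\},\qquad N_t=d_n(V_t)\one_{\{t<\tau_n\}}.
\]
On an interval $[t,t+s]$ we write $\Delta\xi=\xi_{t+s}-\xi_t$.

\begin{lemma}\label{lem:block}
Fix $n$ and $c$. Consider $t\ge t_0$, $s\ge0$ and portfolios with values in $\Pi_n(V)$.

(a) For each $\delta\ge0$ there is $C$, independent of $t$ and $s$, with the following property. If $\pi=\alpha_{\delta,n}(V,u)$ on $[t,(t+s)\wedge\tau_n)$, then
\[
\EE^u[e^{\delta\Delta\xi}N_{t+s}|\cF_t]\ge C^{-1}e^{(\lambda_n(\delta)-\delta c)s}N_t.
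\]
If instead $u=\beta_{\delta,n}(V,\pi)$ on that interval, the reverse inequality holds with $C$ in place of $C^{-1}$.

(b) For each $M\ge0$ there are $A,C_0$ such that, for all $\delta\in[0,M]$, all $K>0$ and all $t,s,\pi,u$,
\[
\EE^u[e^{\delta\Delta\xi}N_{t+s}\one_{\{|\Delta\xi|>Ks\}}|\cF_t]\le C_0e^{(A-K)s}N_t.
\]
\end{lemma}

\begin{proof}
All coefficients and controls are bounded on $[t_0,\tau_n)$. By It\^o's formula and \eqref{select}, the process
\[
t'\mapsto e^{\delta(\xi_{t'}-\xi_t)-(\lambda_n(\delta)-\delta c)(t'-t)}\psi_{\delta,n}(V_{t'})\one_{\{t'<\tau_n\}},\qquad t\le t'\le t+s,
\]
is a true submartingale in the first case of (a) and a supermartingale in the second. Here we use that $\psi_{\delta,n}$ vanishes on $\partial O_n$. Now apply \eqref{hopf}.

For (b), let $B$ bound $|p\pi+u|$ on $O_n$ for $|p|\le M+1$. The positive Dirichlet eigenfunction $\varphi$ of $L\varphi+B|D\varphi|$ on $O_n$ is also comparable to $d_n$. The same computation with $\varphi$ gives
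\[
\EE^u[e^{p\Delta\xi}N_{t+s}|\cF_t]\le Ce^{As}N_t
\]
for all $|p|\le M+1$ and all controls. Use this with $p=\delta\pm1$, together with $\one_{\{|\Delta\xi|>Ks\}}\le e^{-Ks}(e^{\Delta\xi}+e^{-\Delta\xi})$.
\end{proof}

\begin{lemma}\label{lem:eigen}
(a) The number $\lambda_n(\delta)$ is nondecreasing in $n$ and continuous in $\delta\ge0$. Moreover, $\lambda_n(\delta)\ge\lambda_n(0)+\delta\underline r$, and $\lambda_n(\delta)/\delta$ is nondecreasing in $\delta>0$.

(b) The limit $\lambda_\infty(\delta)=\lim_n\lambda_n(\delta)$ equals $\lambda^\pm(\delta)$ for $\delta\in\cD$. If it is finite, then a subsequence of $y_n=\ln(\psi_{\delta,n}/\psi_{\delta,n}(v_0))$ converges locally in $C^2$ to a solution of \eqref{erg}.

(c) If $\Pi$ is unbounded and $\delta>1$, then $\lambda_\infty(\delta)=\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Take $c=t_0=0$. Let $J_n(\delta,T)$ be the value of the payoff $X_T^\delta N_T$ when portfolios are restricted to $\Pi_n(V)$. By Lemma \ref{lem:block}(a),
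\begin{equation}\label{Jn}
C^{-1}e^{\lambda_n(\delta)T}\le J_n(\delta,T)\le Ce^{\lambda_n(\delta)T}.
\end{equation}
Since $J_n$ increases with $n$, so does $\lambda_n$. The choice $\pi=0$ gives $\lambda_n(\delta)\ge\lambda_n(0)+\delta\underline r$. For $0<\delta<\delta'$, H\"older's inequality gives $J_n(\delta,T)\le CJ_n(\delta',T)^{\delta/\delta'}$, so $\lambda_n(\delta)/\delta$ is nondecreasing. For $\delta,\delta'\in[0,M]$, split according to whether $|\ln X_T|\le KT$ and use Lemma \ref{lem:block}(b). This gives
\[
\lambda_n(\delta)\le\max\{\lambda_n(\delta')+K|\delta-\delta'|,\ A-K\}.
\]
As $\lambda_n$ is bounded below on $[0,M]$, a large $K$ shows that it is Lipschitz there. This proves (a).

\emph{Step 2.} Let $\delta\in\cD$, and let $(y,\ell)$ be as in \eqref{lambda}. If the market uses $\beta$ from \eqref{select} with $z=Dy$, then \eqref{ito} gives
\begin{equation}\label{super}
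\EE^u[X_T^\delta e^{y(V_T)}]\le e^{y(v_0)+\ell T}\quad\text{for all }\pi\in\tilde\Pi.
\end{equation}
Since $N_T\le Ce^{y(V_T)}$, \eqref{Jn} yields $\lambda_n(\delta)\le\ell$. Hence $\lambda_\infty(\delta)\le\lambda^\pm(\delta)$.

Suppose now that $\lambda_\infty(\delta)<\infty$. For $v$ in a compact set, and uniformly in $n$,
\begin{equation}\label{growth}
\tfrac12|z|^2-C(1+|z|)\le G_{\delta,n}(v,z)\le C(1+|z|^2).
\end{equation}
The lower bound comes from $\pi=0$. Therefore $\psi_n=e^{y_n}$ satisfies, locally and for a large fixed $k$,
\[
L\psi_n-C|\nabla\psi_n|-C\psi_n\le0,\qquad L(\psi_n^k)+C\psi_n^k\ge0.
\]
By the weak Harnack inequality \cite[Theorem 9.22]{GT}, the $L^p$ average of $\psi_n$ on a small ball is at most a constant times its infimum there, for some $p>0$. By the local maximum principle \cite[Theorem 9.20]{GT} for $\psi_n^k$, with exponent $p/k$, the same average controls the supremum of $\psi_n$ on the ball of half the radius. Chaining balls from $v_0$ shows that the $y_n$ are locally uniformly bounded.

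Write \eqref{dirichlet} in divergence form. Its lower-order term is at most $C(1+|\nabla y_n|^2)$ in absolute value. Bounded solutions of such equations satisfy interior gradient bounds depending only on their supremum and on the structure constants \cite[Chapter 4, \S3]{LU}. On compact sets of $(v,z)$ we have $G_{\delta,n}=G^\pm_\delta$ for large $n$. The interior $W^{2,p}$ and Schauder estimates now give a subsequence that converges locally in $C^2$. Its limit solves $Ly+G^\pm_\delta(v,Dy)=\lambda_\infty(\delta)$. Hence $\lambda^\pm(\delta)\le\lambda_\infty(\delta)$, which proves (b).

\emph{Step 3.} Let $\Pi$ be unbounded and $\delta>1$. Take a ball $B=\{|v-v_0|<R\}$ with closure in $O_1$, and set $\varphi=R^2-|v-v_0|^2$ and $w=2\ln\varphi$. Evaluating \eqref{dirichlet} at a minimum point of $y_n-w$ in $B$ gives
\[
\lambda_n(\delta)\ge\inf_B\{Lw+G_{\delta,n}(v,Dw)\}.
\]
The lower bound in \eqref{growth} still holds. So the expression in braces is at least $|D\varphi|^2/\varphi^2-C/\varphi$, which tends to $+\infty$ at $\partial B$, uniformly in $n$. On compact subsets of $B$ the expression tends to $+\infty$ with $n$, because the coefficient of $|\pi|^2$ in $F_\delta$ is positive. This proves (c).
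\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) Existence follows from Lemma \ref{lem:eigen}(b). Let $\psi=e^y$. Taking $\pi=0$ in the driver shows that $\min_{u\in U(v)}(L+u^TD)\psi\le\Lambda\psi$ for some $\Lambda\ge0$. By (H2), outside a compact set $Q$,
\[
(L+u^TD)e^{-\ve\rho}\ge(\Lambda+1)e^{-\ve\rho}\quad\text{for all }u\in U(v).
\]
Choose $a>0$ such that $\chi=\psi-ae^{-\ve\rho}\ge0$ on $Q$. Suppose that $\chi$ is negative somewhere. Since $\chi\ge-ae^{-\ve\rho}$, it attains a negative minimum, at a point outside $Q$. There, for the minimizing $u$,
\[
0\le(L+u^TD)\chi\le\Lambda\chi-ae^{-\ve\rho}<0,
\]
which is impossible. Hence $y\ge\ln a-\ve\rho$.

(ii) The function $y=0$ shows that $\lambda^\pm(0)\le0$. For any $\delta\in\cD$ with $\lambda^\pm(\delta)<\infty$, combine (i), \eqref{super} and \eqref{holder}. We obtain a market's strategy, independent of $T$, under which
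\begin{equation}\label{keyupper}
\EE^u\big[\big(X_T^\delta e^{-\lambda^\pm(\delta)T}\big)^p\big]\le C_p\quad\text{for all }\pi\in\tilde\Pi,\ T\ge0,\ p\in(0,1).
\end{equation}
With $\delta=0$ this gives $\lambda^\pm(0)\ge0$. The other claims follow from Lemma \ref{lem:eigen}, since an increasing limit of continuous nondecreasing functions is left-continuous.

(iii) The lower bound follows from \eqref{Jn}, as $N_T$ is bounded. For the upper bound, apply \eqref{keyupper} with an exponent $\delta'>\delta$ and $p=\delta/\delta'$, and let $\delta'\downarrow\delta$.

(iv) For $\delta'<1$ the number $A'=\sup_{v,\pi,u}F_{\delta'}(v,0,\pi,u)$ is finite, so $\lambda(\delta')\le A'$. Let $y$ solve \eqref{erg} for some $\delta<\delta'$, and let $t\in(0,1)$. Use the function $(1-t)y$ in \eqref{lambda}. The convexity of $F$ in $(\delta,z)$ gives
\[
\lambda((1-t)\delta+t\delta')\le(1-t)\lambda(\delta)+tA'.
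\]
Together with (ii), this proves continuity.
\end{proof}

\section{The robust large deviations criterion}

Define
\[
I^\pm(c)=\sup_{\delta\in\cD}\{\delta c-\lambda^\pm(\delta)\}.
\]
This function is nonnegative, nondecreasing, convex and lower semicontinuous, and it vanishes for $c\le\underline r$. It is therefore right-continuous, except possibly at the single point $\sup\{c:I^\pm(c)<\infty\}$. If $\Pi$ is unbounded, then $I^-=I^+$ is finite and continuous on $\R$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. In each statement below, $c$ is any point at which the rate function concerned is right-continuous.

(i) The lower and upper values satisfy
\[
\lim_{T\uparrow\infty}\frac1T\ln\sup_{\pi}\inf_{u}\PP^u(X^\pi_T\ge e^{cT})=-I^-(c),
\]
\[
\lim_{T\uparrow\infty}\frac1T\ln\inf_{u}\sup_{\pi}\PP^u(X^\pi_T\ge e^{cT})=-I^+(c).
\]

(ii) There is a portfolio $\hat\pi$, bounded on finite time intervals and independent of $T$ and $c$, such that
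\[
\lim_{T\uparrow\infty}\frac1T\ln\inf_u\PP^u(X^{\hat\pi}_T\ge e^{cT})=-I^-(c).
\]

(iii) The value of \eqref{problem} is $-I^-(c)$, and $\hat\pi$ attains it. With $\sup_\pi$ and $\inf_u$ interchanged, the value is $-I^+(c)$.

(iv) Suppose that $I^-(c)=\sup_{0\le\delta<1}\{\delta c-\lambda(\delta)\}$, as is always the case for unbounded $\Pi$. Then $I^-(c)=I^+(c)$. The market can hold all portfolios arbitrarily close to this rate with a stationary Markov scenario $u(V_t)$.
\end{theorem}

The heart of the proof is the next result. It turns separate guarantees for the power payoffs into one guarantee for their minimum. Recall that $\xi_t=\ln X_t-ct$.

\begin{proposition}\label{prop:switch}
Fix a sign, $c\in\R$, $t_0\ge0$ and $0\le b\le a<\infty$. Let
\[
\ell<\inf_{\delta\in[b,a]}\{\lambda_\infty(\delta)-\delta c\}.
\]
Then there are a constant $C$ and a uniformly bounded investor's strategy, equal to zero before $t_0$, such that
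\[
\EE^u\big[\min\{e^{a\xi_T},e^{b\xi_T}\}\big]\ge C^{-1}e^{\ell T}\quad\text{for all }u\in\cU,\ T\ge t_0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1. Choice of constants.} Take $\ve>0$ such that $\ell+3\ve$ is still below the infimum. The sets $\{\delta:\lambda_n(\delta)-\delta c>\ell+3\ve\}$ are relatively open, increase with $n$, and cover $[b,a]$. We fix $n$ such that one of them contains $[b,a]$.

Let $A,C_0$ be given by Lemma \ref{lem:block}(b) with $M=a$. The remaining constants are chosen in the following order. First take $K>0$ with $A-K\le\ell$. Next take a finite set $\Gamma\subset[b,a]$ that comes within $\ve/K$ of every point of $[b,a]$. Let $C_\Gamma$ be the largest of the constants of Lemma \ref{lem:block}(a) for $\delta\in\Gamma$. Then take $s$ so large that
\begin{equation}\label{chooses}
C_\Gamma^{-1}e^{(\ell+3\ve)s}-C_0e^{\ell s}\ge e^{(\ell+2\ve)s}.
\end{equation}
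Finally, put $\gamma=2\ve/(K^2s)$.

\emph{Step 2. The strategy.} Define a concave nondecreasing function $\Phi$ by
\[
\Phi(0)=0,\qquad\Phi'(x)=\min\{a,\ b+\gamma\max(-x,0)\}.
\]
The difference $\Phi(x)-\min\{ax,bx\}$ is bounded. At the date $t_k=t_0+ks$ the investor selects the point $\delta_k\in\Gamma$ nearest to $\Phi'(\xi_{t_k})$, taking the smaller one in case of a tie. She uses $\alpha_{\delta_k,n}$ on $[t_k,t_{k+1})$. Before $t_0$, and from $\tau_n$ on, she holds only the bond. This defines a bounded strategy recursively. In the lower game it does not depend on $u$.

\emph{Step 3. One period.} Let $\Delta\xi=\xi_{t_{k+1}}-\xi_{t_k}$. The function $\Phi'$ is $\gamma$-Lipschitz. Hence, on the event $\{|\Delta\xi|\le Ks\}$,
\[
\Phi(\xi_{t_{k+1}})-\Phi(\xi_{t_k})\ge\delta_k\Delta\xi-\frac\ve K|\Delta\xi|-\frac\gamma2|\Delta\xi|^2\ge\delta_k\Delta\xi-2\ve s.
\]
The exponent $\delta_k$ is $\cF_{t_k}$-measurable and takes finitely many values. So both parts of Lemma \ref{lem:block} apply, and with \eqref{chooses} they give, for every $u$,
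\begin{align*}
\EE^u[e^{\Phi(\xi_{t_{k+1}})}N_{t_{k+1}}|\cF_{t_k}]
&\ge e^{\Phi(\xi_{t_k})-2\ve s}\,\EE^u[e^{\delta_k\Delta\xi}N_{t_{k+1}}\one_{\{|\Delta\xi|\le Ks\}}|\cF_{t_k}]\\
&\ge e^{\Phi(\xi_{t_k})-2\ve s}\big(C_\Gamma^{-1}e^{(\ell+3\ve)s}-C_0e^{\ell s}\big)N_{t_k}\\
&\ge e^{\ell s}e^{\Phi(\xi_{t_k})}N_{t_k}.
\end{align*}

\emph{Step 4. Iteration.} We have $\xi_{t_0}\ge(\underline r-c)t_0$, and $\inf_u\EE^u[N_{t_0}]>0$ by the choice of $O_1$. Since $N$ is bounded, Step 3 yields $\EE^u[e^{\Phi(\xi_{t_k})}]\ge C^{-1}e^{\ell t_k}$ for all $k$ and $u$.

Let $t_k\le T<t_{k+1}$. Under $\PP^u$ the drift of $\xi$ is bounded below and its volatility is bounded, uniformly in $u$. By Chebyshev's inequality there is $M'$ with $\PP^u(\xi_T-\xi_{t_k}\ge-M'|\cF_{t_k})\ge\frac12$. Therefore
\[
\EE^u[e^{\Phi(\xi_T)}]\ge\tfrac12e^{-aM'}\EE^u[e^{\Phi(\xi_{t_k})}],
\]
and the proposition follows.
\end{proof}

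\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sign.

\emph{Step 1. Upper bound.} Let $\delta\in\cD$ with $\lambda^\pm(\delta)<\infty$. Under the market's strategy of \eqref{keyupper}, Chebyshev's inequality gives
\[
\PP^u(X^\pi_T\ge e^{cT})\le C_p\,e^{-p(\delta c-\lambda^\pm(\delta))T}
\]
for every $\pi$ and $p\in(0,1)$. Letting $p\uparrow1$, we find that under this strategy
\begin{equation}\label{upper}
\limsup_{T\uparrow\infty}\frac1T\ln\sup_\pi\PP^u(X^\pi_T\ge e^{cT})\le\lambda^\pm(\delta)-\delta c.
\end{equation}

\emph{Step 2. Lower bound for one target.} We first note that, for every $c'$,
\begin{equation}\label{alldelta}
\lambda_\infty(\delta)-\delta c'\ge-I^\pm(c')\quad\text{for all }\delta\ge0.
\end{equation}
By Lemma \ref{lem:eigen}(b) and (c), only the case of unbounded $\Pi$ and $\delta=1$ needs an argument. There Lemma \ref{lem:eigen}(a) gives
\[
-I^\pm(c')\le\lambda(\delta')-\delta'c'\le\delta'(\lambda_\infty(1)-c')\quad\text{for }0<\delta'<1,
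\]
and we let $\delta'\uparrow1$.

Now let $c<c'$ and let $\ell<-I^\pm(c')$ be real. Choose $a>0$ with $-a(c'-c)<\ell$. By \eqref{alldelta}, Proposition \ref{prop:switch} applies with the target $c'$, with $b=0$ and with any $t_0$. We have
\[
\min\{(e^{-c'T}X_T)^a,1\}\le\one_{\{X_T\ge e^{cT}\}}+e^{-a(c'-c)T}.
\]
Hence the resulting strategy satisfies
\begin{equation}\label{lower}
\liminf_{T\uparrow\infty}\frac1T\ln\inf_u\PP^u(X_T\ge e^{cT})\ge\ell.
\end{equation}

\emph{Step 3. All targets at once.} Enumerate as $(c_j,c_j',\ell_j)$, $j\ge1$, the rational triples with $c_j<c_j'$ and $\ell_j<-I^\pm(c_j')$. Let $\pi^j$ be the strategy of Step 2 for the $j$-th triple with $t_0=j$, and let $X^j$ be its wealth. We split the initial capital among these funds:
\[
\hat X=\sum_{j\ge1}2^{-j}X^j,\qquad\hat\pi=\sum_{j\ge1}\frac{2^{-j}X^j}{\hat X}\,\pi^j.
\]
On $[0,T]$, all funds with $j>T$ hold only the bond. So $\hat\pi$ is there a convex combination of $0$ and finitely many bounded portfolios. It is thus admissible and bounded on $[0,T]$, and its wealth is $\hat X$.

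If $c<c_j$ and $T$ is large, then $X^j_T\ge e^{c_jT}$ implies $\hat X_T\ge e^{cT}$. By \eqref{lower}, for every real $c$,
\begin{equation}\label{lowerall}
\liminf_{T\uparrow\infty}\frac1T\ln\inf_u\PP^u(\hat X_T\ge e^{cT})\ge\sup_{j:\,c_j>c}\ell_j=-I^\pm(c+).
\end{equation}

\emph{Step 4.} Optimizing \eqref{upper} over $\delta$ and using \eqref{lowerall} proves (i). In the lower game $\hat\pi$ does not depend on $u$, which proves (ii). The strategies in \eqref{upper} and \eqref{lowerall} do not depend on $T$, which proves (iii). For (iv), recall that $I^+\le I^-$ and that $\lambda^+=\lambda^-$ on $[0,1)$. In the upper game, the market's strategy in \eqref{upper} is a function of $V_t$ alone.
\end{proof}

Although an optimal investor may have to change her exponent, she resembles a single forward investor when she faces a worst-case model and succeeds.

\begin{corollary}
Let Assumption \ref{ass} hold, and let $\delta\in(0,1)$ attain the supremum in $I^-(c)$. Let $(\pi^{(T)})_{T>0}$ be any portfolios with $\frac1T\ln\inf_u\PP^u(X_T^{\pi^{(T)}}\ge e^{cT})\to-I^-(c)$. Then, for $u=u_\delta(V)$ and every $\ve>0$,
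\[
\limsup_{T\uparrow\infty}\frac1T\ln\PP^{u}\Big(\frac1T\int_0^T|\pi^{(T)}_t-\pi_\delta(V_t)|^2dt\ge\ve\ \Big|\ X_T^{\pi^{(T)}}\ge e^{cT}\Big)\le-\frac{\delta(1-\delta)}2\ve.
\]
\end{corollary}

\begin{proof}
The point $\pi_\delta(v)$ maximizes a concave quadratic function over the convex set $\Pi(v)$. Hence
\[
F_\delta(v,Dy,\pi,u_\delta)\le G^\pm_\delta(v,Dy)-\tfrac12\delta(1-\delta)|\pi-\pi_\delta|^2.
\]
By \eqref{ito} and \eqref{holder}, the variable
\[
Z=X_T^\delta\exp\Big(-\lambda(\delta)T+\tfrac12\delta(1-\delta)\int_0^T|\pi_t-\pi_\delta(V_t)|^2dt\Big)
\]
satisfies $\EE^u[Z^p]\le C_p$ for all $\pi$ and $p\in(0,1)$. On the intersection of the two events in the statement, $\ln Z\ge(I^-(c)+\frac12\delta(1-\delta)\ve)T$. Apply Chebyshev's inequality, divide by the probability of the conditioning event, and let $p\uparrow1$.
\end{proof}

\section{Examples}

Both examples have one stock, one factor and $r=0$:
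\[
\frac{dS_t}{S_t}=\vartheta(V_t)dt+dW^1_t,\qquad dV_t=-V_tdt+dW^2_t.
\]
The function $\vartheta$ is bounded and Lipschitz, $\zeta$ is the identity, and $\rho=\sqrt{1+v^2}$.

\subsection{Market model I: stationary portfolios are not optimal}

Let $\Pi=\R$ and $U=\{0\}\times[-R,R]$, so that only the drift of the factor is uncertain. We identify $\pi$ and $u$ with their nonzero components, and write $I=I^\pm$. With $q=\delta/(1-\delta)$, equation \eqref{erg} reads
\begin{equation}\label{ode}
\tfrac12y''-vy'+\tfrac12(y')^2-R|y'|+\tfrac q2\vartheta^2=\lambda(\delta),
\end{equation}
and $\pi_\delta=\vartheta/(1-\delta)$.

\begin{theorem}\label{thm:example}
For every $R>0$ there is a bounded Lipschitz function $\vartheta$ with the following properties.

(i) The function $\lambda$ is neither convex nor differentiable.

(ii) There are a nonempty open interval of targets $c$ and a number $\iota>0$ such that, for these targets, every admissible portfolio of the form $\pi_t=\pi(V_t)$ satisfies
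\[
\inf_u\limsup_{T\uparrow\infty}\frac1T\ln\PP^u(X_T^\pi\ge e^{cT})\le-I(c)-\iota.
\]
\end{theorem}

\begin{proof}
\emph{Step 1. The model.} Take a nonzero smooth function $y_0$ with compact support in $(-1,1)$. Set
\[
h=-\big(\tfrac12y_0''-vy_0'+\tfrac12(y_0')^2-R|y_0'|\big),\qquad\vartheta=\sqrt{2(H+h)},\qquad H>\|h\|_\infty.
\]
Then $y_0$ solves \eqref{ode} for $q=1$ with the constant $H$, so $\lambda(\frac12)\le H$. For the bounded portfolio $2\vartheta(V)$, the process $X_t^{1/2}e^{y_0(V_t)-Ht}$ is a true submartingale under every $\PP^u$. By Theorem \ref{thm:power}(iii) and (iv), $\lambda(\frac12)=H$. In the same way, \eqref{ito} with $f=0$ and $\pi=\pi_\delta(V)$ gives $\lambda(\delta)\ge\frac q2\min\vartheta^2$. Thus $\lambda(\delta)\to\infty$ as $\delta\uparrow1$.

\emph{Step 2. A perturbation.} Let $y$ solve \eqref{ode}, and suppose that $\sgn(v)y'(v)$ is bounded above. Let $u:\R\to[-R,R]$ be Borel with $uy'=-R|y'|$. Let $\mu$ be the probability density proportional to $\exp(2y(v)-v^2+2\int_0^vu)$. For a bounded Borel function $f$, write $\mu(f)=\int f\mu$ and define $w$ by
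\[
w(0)=0,\qquad w'(v)=\frac2{\mu(v)}\int_v^\infty(f-\mu(f))\mu=-\frac2{\mu(v)}\int_{-\infty}^v(f-\mu(f))\mu.
\]
For $x\ge v\ge0$, and also for $x\le v\le0$, we have $\mu(x)/\mu(v)\le e^{C|x-v|-|x-v|^2}$. Hence $\|w'\|_\infty\le C\|f\|_\infty$. Moreover, $\frac12w''+(-v+u+y')w'=\mu(f)-f$ almost everywhere. For $y_\ve=y+\ve w$ it follows that
\begin{equation}\label{perturb}
Ly_\ve+F_\delta(v,Dy_\ve,\pi,u)=\lambda(\delta)-\tfrac12\delta(1-\delta)(\pi-\pi_\delta)^2+\ve(\mu(f)-f)+\tfrac12\ve^2(w')^2.
\end{equation}
Formula \eqref{ito} remains valid for $y_\ve$, because $y_\ve'$ is locally Lipschitz.

\emph{Step 3. The kink.} Take $\delta=\frac12$ and $y=y_0$. Outside $[-1,1]$ the market is indifferent, since $y_0'=0$ there. Let $u_\pm=-R\sgn y_0'$ on $[-1,1]$ and $u_\pm=\pm R\sgn v$ elsewhere. Denote the two densities by $\mu_\pm$. We have
\[
h\mu_\pm=\tfrac12(y_0')^2\mu_\pm-\tfrac12(y_0'\mu_\pm)',
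\]
so $\mu_\pm(h)=\frac12\mu_\pm((y_0')^2)>0$. Before normalization the two densities agree on $[-1,1]$, and that of $u_+$ is larger outside. Therefore $\mu_+(h)<\mu_-(h)$.

Apply Step 2 with $f=\frac12\vartheta^2=H+h$ and a small $\ve$ of either sign. Let $\delta_\ve$ be the exponent for which $q=1+\ve$. Passing from $\frac12$ to $\delta_\ve$ adds $\ve f$ to $\sup_\pi F$. So \eqref{perturb} gives
\[
Ly_\ve+\sup_\pi F_{\delta_\ve}(v,Dy_\ve,\pi,u_\pm)\le\ell_\pm:=H+\ve(H+\mu_\pm(h))+C\ve^2.
\]
By \eqref{ito}, \eqref{holder} and Theorem \ref{thm:power}(iii), $\lambda(p\delta_\ve)\le p\ell_\pm$ for $p\in(0,1)$. Hence $\lambda(\delta_\ve)\le\ell_\pm$. We use $u_+$ for $\ve>0$ and $u_-$ for $\ve<0$. Since $dq/d\delta=4$ at $\delta=\frac12$,
\begin{equation}\label{kink}
\limsup_{\delta\downarrow1/2}\frac{\lambda(\delta)-H}{\delta-\frac12}\le4(H+\mu_+(h))<4(H+\mu_-(h))\le\liminf_{\delta\uparrow1/2}\frac{\lambda(\delta)-H}{\delta-\frac12}.
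\end{equation}
This proves (i).

\emph{Step 4. A target with two exponents.} The function $\lambda$ is continuous and nonnegative, and it tends to infinity at $1$. So the set $M(c)$ of maximizers of $\delta c-\lambda(\delta)$ is nonempty, and it has a closed graph. It equals $\{0\}$ for $c<0$ and lies in $(\frac12,1)$ for large $c$. By \eqref{kink}, it never contains $\frac12$.

The targets for which $M(c)$ meets $[0,\frac12]$, and those for which it meets $[\frac12,1)$, form two nonempty closed sets covering $\R$. They must intersect. Hence some $M(c_0)$ contains exponents $\delta_1<\frac12<\delta_2$. We have $\delta_1>0$. Otherwise $I(c_0)=0$ and $\lambda(\delta_2)=\delta_2c_0$, so Theorem \ref{thm:power}(ii) would give $\lambda(\frac12)\le c_0/2$, that is, $\frac12\in M(c_0)$.

\emph{Step 5. The solutions for $\delta_1$ and $\delta_2$.} We check that the solutions given by Lemma \ref{lem:eigen}(b) satisfy the hypothesis of Step 2. On the interval $O_n$, the derivative $z=y_n'$ satisfies
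\[
\tfrac12z'\ge vz-\tfrac12z^2-C,
\]
with $C$ independent of $n$. So there is $v_1$, independent of $n$, such that $z'>0$ whenever $z=1$ and $v\ge v_1$. If $z>1$ at some point $v\ge v_1$, then $z>1$ at all later points. This is impossible, since $y_n\to-\infty$ at the right end of $O_n$. Thus $y_n'\le1$ to the right of $v_1$. In the same way, $y_n'\ge-1$ to the left of $-v_1$. Both bounds pass to the limit.

\emph{Step 6. Stationary portfolios.} We have $\pi_{\delta_2}-\pi_{\delta_1}\ge2e_0$ for a constant $e_0>0$. So for any Borel function $\pi(\cdot)$ there is $i\in\{1,2\}$ such that
\[
B=\{v\in[0,1]:|\pi(v)-\pi_{\delta_i}(v)|\ge e_0\}
\]
has Lebesgue measure at least $\frac12$. Apply Step 2 to the solution $y$ for $\delta_i$, with $u=-R\sgn y'$ and $f=-\one_B$. For $0<\ve\le\frac12\delta_i(1-\delta_i)e_0^2$, the right side of \eqref{perturb} at $\pi=\pi(v)$ is at most
\[
\lambda(\delta_i)-\tfrac\ve2\min_{[0,1]}\mu+C\ve^2.
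\]
For a small $\ve$ this is at most $\lambda(\delta_i)-2\iota$, with $\iota>0$ independent of $\pi(\cdot)$ and $i$. As in the proof of \eqref{upper}, the scenario $u(V)$ then gives
\[
\limsup_{T\uparrow\infty}\frac1T\ln\PP^u(X_T^\pi\ge e^{cT})\le\lambda(\delta_i)-\delta_ic-2\iota.
\]
At $c=c_0$ the right side equals $-I(c_0)-2\iota$. Since $I$ is continuous, (ii) holds in a neighbourhood of $c_0$.
\end{proof}

\subsection{Market model II: a game without a value}

Let $\vartheta=0$, $\Pi=[-1,1]$ and $U=[-R,R]\times\{0\}$ with $R>0$. The numbers $G^\pm_\delta(v,0)$ do not depend on $v$, and all controls are bounded. So \eqref{ito} and \eqref{select} give $\cV^\pm[X_T^\delta]=\exp(TG^\pm_\delta(v,0))$. By Theorem \ref{thm:power}(ii) and (iii),
\[
\lambda^-(\delta)=\tfrac12\delta\max\{\delta-1-2R,0\},\qquad\lambda^+(\delta)=\tfrac12\delta\max\{\delta-1,0\}.
\]
For $0\le c\le\frac12$ this gives $I^-(c)=(1+2R)c$ and $I^+(c)=c$.

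Every power forward investor with $\delta<1$ stays out of this market. An investor with a positive target must trade, and her problem is governed by exponents $\delta\ge1$. The lower and upper rates then differ, although both constraint sets are convex and compact. Thus the hypothesis of Theorem \ref{thm:main}(iv) cannot be dropped.

\section{Connection with robust expected utility for general utilities}

We now let the market do the switching as well. This gives the long-horizon behaviour of robust expected utility without homotheticity. The constant $c$ may be read as a rate of inflation or as the growth rate of a benchmark.

\begin{theorem}\label{thm:utility}
Let Assumption \ref{ass} hold, and let $r,\theta,\zeta$ be bounded. Let $g:(0,\infty)\to(0,\infty)$ be continuous, with
\[
\lim_{x\downarrow0}\frac{\ln g(x)}{\ln x}=a\in(0,1),\qquad\lim_{x\uparrow\infty}\frac{\ln g(x)}{\ln x}=b\in(0,1).
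\]
Then, for every $c\in\R$,
\[
\lim_{T\uparrow\infty}\frac1T\ln\sup_\pi\inf_u\EE^u[g(e^{-cT}X_T^\pi)]=
\begin{cases}
\displaystyle\min_{b\le\delta\le a}\{\lambda(\delta)-\delta c\},&b\le a,\\[2mm]
\displaystyle\max_{a\le\delta\le b}\{\lambda(\delta)-\delta c\},&a\le b.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Reduction.} Let $g_{a,b}(x)$ equal $x^a$ for $x\le1$ and $x^b$ for $x\ge1$. For every small $\ve>0$ we have $C^{-1}g_{a+\ve,b-\ve}\le g\le Cg_{a-\ve,b+\ve}$. The claimed limit is continuous in $(a,b)$ by Theorem \ref{thm:power}(iv). So we may assume that $g=g_{a,b}$.

If $b\le a$, then $g(x)=\min\{x^a,x^b\}\le x^\delta$ for $\delta\in[b,a]$. Theorem \ref{thm:power} gives the upper bound, and Proposition \ref{prop:switch} gives the lower bound. If $a<b$, then $g(x)=\max\{x^a,x^b\}\ge x^\delta$ for $\delta\in[a,b]$, and Theorem \ref{thm:power} gives the lower bound. It remains to prove the upper bound in this case. Let $\ell$ denote the maximum in the statement.

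\emph{Step 2. A common weight.} Fix $b'\in(b,1)$. For $p\in[0,b']$, completing the square in \eqref{F} gives $F_p(v,z,\pi,u)\le z^Tu+C(1+|z|^2)$. Put
\[
H_k(v)=\sup_{p\in[0,b']}\ \sup_{\pi,u}\big\{kL\rho(v)+F_p(v,kD\rho(v),\pi,u)\big\}.
\]
By (H2), $H_k\to-\infty$ as $\rho\to\infty$, for each $k>0$. The functions $H_0$ and $H_3$ are bounded above, and $H_k$ is convex in $k$. Hence $H_k\le A$ for all $k\in[0,3]$ and some constant $A$. In particular, $\lambda\le A$ on $[0,b']$.

Fix $\ve\in(0,1)$, and redefine $N_t=e^{\ve\rho(V_t)}\ge1$. By \eqref{ito}, for all controls,
\begin{equation}\label{crude}
\EE^u[e^{p\Delta\xi}N_{t+s}|\cF_t]\le e^{(A+|c|)s}N_t,\qquad p\in[0,b'].
\end{equation}

Now let $\delta\in[a,b]$, and let $y$ and $u_\delta$ be as in Remark \ref{rem:forward}. Set
\[
f_1=(1-\ve)y+3\ve\rho,\qquad f_2=\ve\rho+C_2,\qquad\lambda'=(1-\ve)\lambda(\delta)+\ve A.
\]
Consider the inequality $Lf_i+\sup_\pi F_\delta(v,Df_i,\pi,u_\delta)\le\lambda'$. For $i=1$ it holds everywhere, by convexity in $z$. For $i=2$ it holds outside a compact set, because $H_\ve\to-\infty$. Choose $C_2$ such that $f_2>f_1$ on that set, and put $f=\min\{f_1,f_2\}$.

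By Tanaka's formula for the minimum of two continuous semimartingales, $X_t^\delta e^{f(V_t)-\lambda't}$ is a positive local supermartingale while $u=u_\delta(V)$. By Theorem \ref{thm:power}(i), $f-\ve\rho$ is bounded. Therefore, if $u=u_\delta(V)$ on $[t,t+s)$, then
\begin{equation}\label{fine}
\EE^u[e^{\delta\Delta\xi}N_{t+s}|\cF_t]\le C_\delta\,e^{(\ell+\ve A')s}N_t,
\end{equation}
where $A'=A-\min_{[a,b]}\lambda\ge0$ does not depend on $\ve$.

\emph{Step 3. The market's strategy.} Choose $K>0$ with $A+|c|-K\min\{a,b'-b\}\le\ell$. Take a finite set $\Gamma\subset[a,b]$ that comes within $\ve/K$ of every point of $[a,b]$, and let $C_\Gamma=\max_{\delta\in\Gamma}C_\delta$. Take $s$ with $C_\Gamma+2\le e^{\ve s}$, and put $\gamma=2\ve/(K^2s)$. Define the convex function $\Phi$ by
\[
\Phi(0)=0,\qquad\Phi'(x)=\min\{b,\ a+\gamma\max(x,0)\}.
\]
It differs from $\max\{ax,bx\}$ by a bounded function. On $[ks,(k+1)s)$ the market plays $u_{\delta_k}(V)$, where $\delta_k\in\Gamma$ is nearest to $\Phi'(\xi_{ks})$. This is a market's strategy in the lower game.

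On $\{|\Delta\xi|\le Ks\}$, the increment of $\Phi(\xi)$ over one period is at most $\delta_k\Delta\xi+2\ve s$. On the complement, its exponential is at most
\[
e^{-aKs}+e^{-(b'-b)Ks}e^{b'\Delta\xi}.
\]
By \eqref{fine} and \eqref{crude},
\begin{align*}
\EE^u[e^{\Phi(\xi_{(k+1)s})}N_{(k+1)s}|\cF_{ks}]
&\le\big(C_\Gamma e^{(\ell+\ve A'+2\ve)s}+2e^{\ell s}\big)e^{\Phi(\xi_{ks})}N_{ks}\\
&\le e^{(\ell+\ve(A'+3))s}e^{\Phi(\xi_{ks})}N_{ks}.
\end{align*}
Over a final incomplete period, the exponential of the increment is at most $e^{a\Delta\xi}+e^{b\Delta\xi}$. By \eqref{crude}, this costs a bounded factor. Hence
\[
\EE^u[g(e^{-cT}X_T^\pi)]\le Ce^{(\ell+\ve(A'+3))T}
\]
for all $\pi$ and $T$. Letting $\ve\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
Without uncertainty, the optimal value of a sum of two utilities is at most the sum of their optimal values. Its growth rate is then the larger of the two rates. Uncertainty changes this. In market model I, take $c=c_0$ and the concave utility $g(x)=x^{\delta_1}+x^{\delta_2}$. Each summand has the robust growth rate $-I(c_0)$. The rate of the sum is at least $\lambda(\frac12)-c_0/2$, which is strictly larger. It is set by an intermediate risk aversion, different from that of $g$ at zero and at infinity.
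\end{remark}

\section{Conclusion}

In uniformly mean-reverting factor models with drift uncertainty, the ergodic constants of the power problems determine the robust outperformance rate through their Legendre transform, for all targets but at most one. This holds although the constants need not be convex in the exponent and no stationary feedback portfolio need be optimal. The optimal portfolio we construct combines funds that switch among exponents according to their shortfall. We have not treated uncertain volatilities, shortfall probabilities, or the subexponential factors in the outperformance probability.

\small
\begin{thebibliography}{99}

\bibitem{AB} {\sc O. Alvarez and M. Bardi}, {\em Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc., 204(960) (2010).

\bibitem{Ar} {\sc S. N. Armstrong}, {\em Principal eigenvalues and an anti-maximum principle for homogeneous fully nonlinear elliptic equations}, J. Differential Equations, 246 (2009), pp. 2958--2987. Theorem numbers refer to arXiv:0806.2473.

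\bibitem{BS} {\sc A. Biswas and S. Saha}, {\em Zero-sum stochastic differential games with risk-sensitive cost}, Appl. Math. Optim., 81 (2020), pp. 113--140.

\bibitem{Bl} {\sc D. Blackwell}, {\em An analog of the minimax theorem for vector payoffs}, Pacific J. Math., 6 (1956), pp. 1--8.

\bibitem{GT} {\sc D. Gilbarg and N. S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin (1983).

\bibitem{HNS} {\sc H. Hata, H. Nagai, and S.-J. Sheu}, {\em Asymptotics of the probability minimizing a ``down-side'' risk}, Ann. Appl. Probab., 20 (2010), pp. 52--89.

\bibitem{Ho} {\sc E. Hopf}, {\em Generalized solutions of non-linear equations of first order}, J. Math. Mech., 14 (1965), pp. 951--973.

\bibitem{KS} {\sc H. Kaise and S.-J. Sheu}, {\em On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control}, Ann. Probab., 34 (2006), pp. 284--320.

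\bibitem{KOZ} {\sc S. K\"allblad, J. Ob{\l}\'oj, and T. Zariphopoulou}, {\em Dynamically consistent investment under model uncertainty: the robust forward criteria}, Finance Stoch., 22 (2018), pp. 879--918.

\bibitem{Kn} {\sc T. Knispel}, {\em Asymptotics of robust utility maximization}, Ann. Appl. Probab., 22 (2012), pp. 172--212.

\bibitem{LU} {\sc O. A. Ladyzhenskaya and N. N. Ural'tseva}, {\em Linear and Quasilinear Elliptic Equations}, Academic Press, New York (1968).

\bibitem{LLL} {\sc J. Li, W. Li, and G. Liang}, {\em A game theoretical approach to homothetic robust forward investment performance processes in stochastic factor models}, arXiv:2005.10660.

\bibitem{LZ} {\sc G. Liang and T. Zariphopoulou}, {\em Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE}, SIAM J. Financial Math., 8 (2017), pp. 344--372.

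\bibitem{MZ} {\sc M. Musiela and T. Zariphopoulou}, {\em Portfolio choice under dynamic investment performance criteria}, Quant. Finance, 9 (2009), pp. 161--170.

\bibitem{Na} {\sc H. Nagai}, {\em Downside risk minimization via a large deviations approach}, Ann. Appl. Probab., 22 (2012), pp. 608--669.

\bibitem{Os} {\sc S. Osher}, {\em The Riemann problem for nonconvex scalar conservation laws and Hamilton--Jacobi equations}, Proc. Amer. Math. Soc., 89 (1983), pp. 641--646.

\bibitem{Ph} {\sc H. Pham}, {\em A large deviations approach to optimal long term investment}, Finance Stoch., 7 (2003), pp. 169--195.

\bibitem{Ph2} {\sc H. Pham}, {\em Long time asymptotics for optimal investment}, arXiv:1408.6455.

\bibitem{Pu} {\sc A. A. Puhalskii}, {\em On long term investment optimality}, arXiv:1609.00587.

\bibitem{St} {\sc M. Stutzer}, {\em Portfolio choice with endogenous utility: a large deviations approach}, J. Econometrics, 116 (2003), pp. 365--386.

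\end{thebibliography}
\end{document}
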